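# On the necessity of Raikov's condition for stationary martingale differences

Claude

*Autonomous unpublished manuscript*

*Abstract.* For stationary $d$-dimensional martingale differences with a finite moment of some order $p>1$, we show that Raikov's condition on the sums of squares is by itself necessary and sufficient for the stable central limit theorem. The norming matrices are $n^{-1/2}$ times a slowly varying factor which satisfies an iteration condition; division by $\sqrt n$ or $\sqrt{n\log n}$ is covered. For monotone scalar factors the iteration condition is exact. The assumption $p>1$ is sharp as well: on an enlarged probability space, the partial sums of any centered, integrable, stationary and ergodic sequence can be approximated in probability by a martingale with stationary ergodic differences, with a uniform error that grows as slowly as we please.

## 1 Introduction

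For independent, uniformly negligible and suitably centered summands, Raikov's theorem states that the sums are asymptotically normal exactly when the sums of squares converge in probability to a constant; see [8], §28. One half of this theorem extends to martingales [17], [10]. Häusler and Luschgy [12], Corollary 3.1, derive the multivariate stable central limit theorem with matrix norming from Raikov's condition and an $L_1$-version of Lindeberg's condition. Their Corollary 3.3 is the resulting form of the theorem of Billingsley [3] and Ibragimov [14] for square integrable stationary differences.

This paper is about the other half. The known converses for martingales start from more than convergence of the sums. They assume functional convergence together with control of the jumps ([19], [7], [15], Chapter VIII), or a moment bound: for stationary ergodic differences, $\sup_nE|S_n|/\sqrt n<\infty$ forces a finite variance; see Esseen and Janson [6]. Some further assumption is needed, since a martingale can have Brownian marginals without being a Brownian motion [11], [1]. For additive functionals of ergodic Markov chains, a converse which starts from tightness is given in [5]. Stationary martingale differences with infinite variance are discussed in [16].

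We show that stationarity and a moment of any order $p>1$ restore Raikov's theorem in both directions, for all the usual normings. No Lindeberg, mixing or ergodicity assumption is made. We also show where this stops, both for the norming and for the moment. We know of no earlier result of this kind, even for $d=1$ and the norming $\sqrt n$.

The notation is as follows. Let $(X_k)_{k\ge1}$ be a strictly stationary martingale difference sequence in $\mathbb R^d$, and let $K_n$ be invertible non-random $d\times d$-matrices. Put
$$S_n=\sum_{k=1}^nX_k,\qquad Q_n=K_n\sum_{k=1}^nX_kX_k^TK_n^T .$$
We write $\|\cdot\|$ for the Euclidean norm and the operator norm, and $N_d$ for an independent standard normal vector. For a random positive semi-definite matrix $A$, the statement "$K_nS_n\to A^{1/2}N_d$ stably" means that
$$E\big(We^{i\langle u,K_nS_n\rangle}\big)\to E\big(We^{-u^TAu/2}\big)$$
for all $u\in\mathbb R^d$ and all bounded random variables $W$. *Tight* means bounded in probability.

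Section 2 contains the main results and Section 3 their consequences for power normings. The propositions behind the first theorem are stated in Section 4 and proved in Section 5. Section 6 contains the constructions. Some standard tools are collected in the appendix.

## 2 Main results

Write $H_n=\sqrt n\,K_n$. We assume that these matrices vary slowly:
$$\max_{n\le m\le2n}\|H_nH_m^{-1}-I_d\|\to0\quad\text{as }n\to\infty.\tag{SV}$$
Define nondecreasing maps $\ell_n:[1,\infty)\to[1,\infty)$ by
$$\ell_n(s)=\max_{n\le m\le ns}\|H_nH_m^{-1}\|^2,$$
and let $\ell_n^{(j)}$ be the $j$-fold iterate of $\ell_n$. The finite iteration condition is
$$\sup_n\ \ell_n^{(j)}(n)<\infty\quad\text{for some }j\in\mathbb N.\tag{FI}$$

**Theorem 2.1.** *Let $(X_k)$ be a stationary martingale difference sequence in $\mathbb R^d$ with $E\|X_1\|^p<\infty$ for some $p>1$. Assume* (SV) *and* (FI).

(a) *$(K_nS_n)$ is tight if and only if $(Q_n)$ is tight.*

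(b) *If one of these two sequences converges in distribution, then $\max_{k\le n}\|K_nX_k\|\to0$ in probability, and*
$$E\Big(W\big(e^{i\langle u,K_nS_n\rangle}-e^{-u^TQ_nu/2}\big)\Big)\to0\tag{2.1}$$
*for all $u$ and all bounded $W$. In particular, $K_nS_n$ then converges in distribution to a mixture of centered normal laws.*

(c) *Let $A$ be a random positive semi-definite matrix. Then $K_nS_n\to A^{1/2}N_d$ stably if and only if Raikov's condition*
$$Q_n\to A\quad\text{in probability as }n\to\infty\tag{R}$$
*holds. For non-random $A$, both are equivalent to $K_nS_n\to N(0,A)$ in distribution.*

*Remark 2.2.* Let $K_n=(nL(n))^{-1/2}I_d$ with $L$ nondecreasing and slowly varying. Then (SV) holds and $\ell_n(s)=L(\lfloor ns\rfloor)/L(n)$.

- Condition (FI) with $j=1$ reads $L(n^2)=O(L(n))$. It covers constants and all powers of $\log n$.
- For $L(n)=\exp((\log n)^\gamma)$ with $0<\gamma<1$ we have $\log\ell_n^{(j)}(n)\le(\log n)^{1-j(1-\gamma)}$, so (FI) holds.
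- For $L(n)=\exp(\log n/\log\log n)$, $n$ large, each iteration divides the logarithm only by $O(\log\log n)$, so (FI) fails.

Similar iterations occur in the computation of de Bruijn conjugates; see [4], Appendix 5.

*Proof of Theorem 2.1.* Part (a) follows from Propositions 4.3 and 4.4 below.

In (b), both sequences are tight by (a). Put $\psi(n)=E\det(I_d+Q_n)^{-1/2}$. By Proposition 4.5(b) it suffices to show that $\psi(n)$ converges, for then the full sequence of integers is flat in the sense of that proposition. This is clear if $Q_n$ converges in distribution.

Suppose that $K_nS_n$ converges in distribution. Along a flat sequence (2.1) holds, and integrating it with $W=1$ against the standard normal law in $u$ gives
$$Ee^{-\|K_nS_n\|^2/2}-\psi(n)\to0.$$
By Proposition 4.5(a), the upper and lower limits of $\psi$ therefore coincide. The last assertion of (b) follows from (2.1) along a subsequence on which $Q_n$ converges in distribution.

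In (c), condition (R) gives stable convergence by (2.1). Conversely, stable convergence and (2.1) show that $e^{-u^TQ_nu/2}\to e^{-u^TAu/2}$ weakly in $L_2$. Replacing $u$ by $\sqrt2u$ shows that the $L_2$-norms converge, so the convergence is strong. Hence $u^TQ_nu\to u^TAu$ in probability for every $u$, which is (R). For non-random $A$ this argument needs only $W=1$. $\square$

For monotone scalar normings, each of the two implications in (c) requires (FI).

**Theorem 2.3.** *Let $L>0$ be nondecreasing and slowly varying, let $a_n^2=nL(n)$, and suppose that $K_n=1/a_n$ violates* (FI). *Then there are two real stationary ergodic martingale difference sequences, with finite moments of all orders $p<2$, such that:*

(a) *for the first, $S_n/a_n\to N_1$ stably, but $(Q_n)$ is not tight;*

(b) *for the second, $Q_n\to1$ in probability, but $(S_n/a_n)$ is not tight.*

If only first moments are assumed, the martingale property puts no restriction on the distributional limit behavior of a centered ergodic sequence under normings that tend to infinity.

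**Theorem 2.4.** *Let $(Y_k)_{k\in\mathbb Z}$ be stationary and ergodic in $\mathbb R^d$, with $E\|Y_1\|<\infty$ and $EY_1=0$. Let $0<c_n\to\infty$. On an extension of the probability space there is an integrable martingale difference sequence $(X_k)$ such that $(X_k,Y_k)$ is stationary and ergodic and*
$$\frac1{c_n}\max_{k\le n}\Big\|\sum_{j=1}^k(X_j-Y_j)\Big\|\to0\quad\text{in probability as }n\to\infty.$$

Theorems 2.3 and 2.4 are proved in Section 6.

## 3 Power normings

Let $\mathcal I_X$ be the invariant $\sigma$-field of $(X_k)$.

**Corollary 3.1** (Converse of the Billingsley–Ibragimov theorem). *For a stationary martingale difference sequence in $\mathbb R^d$ with a finite moment of some order $p>1$, the following are equivalent:*

(i) *$(S_n/\sqrt n)$ is tight;*

(ii) *$S_n/\sqrt n$ converges stably;*

(iii) *$E(\|X_1\|^2\mid\mathcal I_X)<\infty$ almost surely.*

*In the ergodic case,* (iii) *means that $E\|X_1\|^2<\infty$.*

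*Proof.* Take $K_n=n^{-1/2}I_d$. By the ergodic theorem, $\operatorname{tr}Q_n\to E(\|X_1\|^2\mid\mathcal I_X)$ almost surely in $[0,\infty]$. So $(Q_n)$ is tight exactly when (iii) holds. In that case $Q_n$ converges almost surely, by the ergodic theorem on the invariant events $\{E(\|X_1\|^2\mid\mathcal I_X)\le j\}$. Now apply Theorem 2.1. $\square$

No moment of order $1+o(1)$ can replace the moment of order $p>1$, even if a functional limit theorem is assumed.

**Corollary 3.2.** *Let $\varphi\ge1$ be nondecreasing with $\log\varphi(x)/\log x\to0$ as $x\to\infty$. There is a real stationary ergodic martingale difference sequence with*
$$E\big(|X_1|\varphi(|X_1|)\big)<\infty,\qquad EX_1^2=\infty,$$
*such that $S_n/\sqrt n\to N_1$ stably and $(S_{\lfloor nt\rfloor}/\sqrt n)_{t\le1}$ converges in distribution in $D[0,1]$ to Brownian motion.*

The proof is at the end of Section 6. Applying Theorem 2.4 to fractional Gaussian noise gives another consequence.

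**Corollary 3.3.** *For every $H\in(0,1)$ there is an integrable stationary ergodic martingale difference sequence such that $(n^{-H}S_{\lfloor nt\rfloor})_{t\le1}$ converges in distribution in $D[0,1]$ to fractional Brownian motion with index $H$.*

## 4 Relations between the conditions

In this section and the next, the assumptions of Theorem 2.1 are in force, and we take $p\le2$. All assertions depend only on the law of $(X_k)$; in (2.1), condition $W$ on this sequence. We may therefore use a two-sided version with $\mathcal F_k=\sigma(X_j:j\le k)$. By stationarity and martingale convergence it is again a martingale difference sequence.

Multiplying the factors in (SV) over dyadic steps shows that, for every $\varepsilon>0$ and all large $n$,
$$\ell_n(s)\le2s^\varepsilon\quad(s\ge1),\qquad\|H_n\|\le n^\varepsilon.\tag{4.1}$$
In particular $K_n\to0$. Condition (FI) enters only through the following lemma.

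**Lemma 4.1.** *Fix $b\ge2$ and put $t_0=n^b$, $t_{i+1}=\ell_n(t_i)^b$. There are $J\in\mathbb N$ and $\bar t<\infty$ such that, for all large $n$, the sequence $(t_i)$ is nonincreasing and $t_J\le\bar t$.*

The next lemma is the key to necessity. Roughly, if Brownian motion is back near its starting point at the end of each of $M$ intervals, then their total length is about $M^2$ times a typical length, instead of $M$ times.

**Lemma 4.2.** *For each $\eta\in(0,1)$ there is an integer $M\ge2$ with the following property. Let $B$ be a Brownian motion with respect to some filtration, and let $\sigma_0\le\dots\le\sigma_M$ be finite stopping times. Put*
$$\tau_i=\sigma_i-\sigma_{i-1},\qquad\tau=\sigma_M-\sigma_0,\qquad\Delta=\max_i|B_{\sigma_i}-B_{\sigma_0}|.$$
*Then*
$$E\,\#\{1\le i\le M:\ M\Delta^2<\tau_i,\ \tau<M^{2-\eta}\tau_i\}\le\eta M.$$

**Proposition 4.3.** *If $(K_nS_n)$ is tight, then $(Q_n)$ is tight.*

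In the other direction we also obtain control of the large jumps.

**Proposition 4.4.** *If $(Q_n)$ is tight, then $(K_nS_n)$ is tight, and for every $\varepsilon>0$*
$$\lim_{R\to\infty}\limsup_{n\to\infty}P\Big(\sum_{k=1}^nE\big(\|K_nX_k\|1_{\{\|K_nX_k\|>R\}}\mid\mathcal F_{k-1}\big)>\varepsilon\Big)=0.\tag{4.2}$$

Recall that $\psi(n)=E\det(I_d+Q_n)^{-1/2}$. Call a sequence of integers $n\to\infty$ *flat* if, along it, $\psi(\lfloor n/M\rfloor)-\psi(n)\to0$ for every $M\in\mathbb N$.

**Proposition 4.5.** *Let $(Q_n)$ be tight.*

(a) *Each of $\limsup\psi$ and $\liminf\psi$ is the limit of $\psi$ along some flat sequence.*

(b) *Along every flat sequence, $\max_{k\le n}\|K_nX_k\|\to0$ in probability and* (2.1) *holds.*

The convexity argument behind this proposition is a discrete relative of the fact that integrable self-similar processes of index one with stationary increments are linear [20].

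## 5 Proofs of the results of Section 4

*Proof of Lemma 4.1.* Put $\phi(t)=\ell_n(t)^b$. For large $n$, (4.1) gives $\phi(t)\le2^bt^{1/(2b)}$. Hence $t_1\le n\le t_0$, and $(t_i)$ is nonincreasing because $\phi$ is nondecreasing. Moreover
$$\phi(\phi(t))\le2^b\ell_n(t)^{1/2}\le\max(4^b,\ell_n(t)),\qquad\ell_n(4^b)\le4^b.$$
By induction, $t_{2j+1}\le\max(4^b,\ell_n^{(j)}(n))$. Now use (FI). $\square$

*Proof of Lemma 4.2.* We may assume $\sigma_0=0$ and $B_0=0$. Let $M$ be large, and let $c$ denote positive absolute constants. Call an index *bad* if it is counted in the lemma. Put $m=\lceil M^{1-\eta/4}\rceil$. Let $E_i$ be the event that $i$ is bad and that at least $m$ indices $j>i$ satisfy $\tau_j\ge\tau_i/2$.

Condition on the past at $\sigma_i$, with $\tau_i>0$, and put $r=M^{-\eta/8}\sqrt{\tau_i}$. On $E_i$ we have $\Delta\le r/2$. Consider the event that, for some $j>i$, the path stays within $2r$ of $B_{\sigma_{j-1}}$ during $[\sigma_{j-1},\sigma_{j-1}+\tau_i/2]$. By the strong Markov property and the Brownian small ball estimate, its probability is at most $2M\exp(-cM^{\eta/4})$.

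On $E_i$ and outside this event, there are $m$ intervals $[\sigma_{j-1},\sigma_j]$ in which $B$ starts in $[-r/2,r/2]$, reaches $\{-r,r\}$, and ends in $[-r/2,r/2]$. So each of the first $m$ passages of $|B|$ from $r$ to $r/2$ after $\sigma_i$ lasts less than $M^{2-\eta}\tau_i$.

The durations of these passages are independent and distributed as $r^2/(4N_1^2)$. Each exceeds $M^{2-\eta}\tau_i$ with probability at least $cM^{-1+3\eta/8}$. Consequently
$$P(E_i)\le2M\exp(-cM^{\eta/4})+\exp(-cM^{\eta/8}).$$

For a bad index, $\tau_i$ lies in $(M^{-2}\tau,\tau]$. This interval is covered by at most $2\log_2M+1$ classes $(2^{-l-1}\tau,2^{-l}\tau]$. If a class contains more than $m$ bad indices, then $E_i$ occurs for the first of them. Hence the expected number of bad indices is at most
$$m(2\log_2M+1)+M\sum_iP(E_i)=o(M).\qquad\square$$

*Proof of Proposition 4.3.* Since $p>1$, we can fix $\kappa\in[1/2,1)$ and $b\ge2$ with
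$$(1+\kappa)b>2(b+1)/p.\tag{5.1}$$
Take $t_i$, $J$ and $\bar t$ from Lemma 4.1. Given $\varepsilon>0$, choose $\eta>0$ such that
$$1-3\sqrt\eta\ge\kappa,\qquad3(J+1)\sqrt\eta\le\varepsilon,$$
and take $M$ from Lemma 4.2. For large $n$ put
$$h_i=\lfloor\log_Mt_i\rfloor\quad(0\le i\le J),\qquad h_{J+1}=0,\qquad N=nM^{h_0}.$$
Let $Y_k$ be a fixed coordinate of $K_nX_k$. Embed the partial sums of $Y_1,\dots,Y_N$ in a Brownian motion by stopping times $T_k$, as in Lemma A.1.

*Step 1: one level.* For $0\le j\le h_0$, divide $\{1,\dots,N\}$ into consecutive blocks of length $nM^j$, called blocks of level $j$. The *duration* of a block $(k,l]$ is $T_l-T_k$. Choose a point of $\{1,\dots,N\}$ uniformly and independently of everything else. Let $M^jZ_j$ be the duration of the block of level $j$ which contains it.

Clearly $Z_{j+1}\ge Z_j/M$. For $h\le j$, given the stopping times and the chosen block of level $j$, the mean of $Z_h$ is $Z_j$. Therefore
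$$P(Z_j<\eta Z_h)\le\eta.\tag{5.2}$$

Call level $j<h_0$ *slow* if $Z_{j+1}<M^{1-\eta}Z_j$. Apply Lemma 4.2 to the $M$ sub-blocks of each block of level $j+1$. Writing $\Delta_j$ for the value of $\Delta$ in the chosen block, we get
$$P(j\text{ is slow},\ M\Delta_j^2<M^jZ_j)\le\eta.$$
For $m=lnM^j$ with $1\le l\le M$,
$$\Big|\sum_{k=1}^mY_k\Big|^2\le\|K_nK_m^{-1}\|^2\|K_mS_m\|^2\le M^{j+1}\ell_n(M^{j+1})\|K_mS_m\|^2.$$
By stationarity and tightness there is thus a constant $C\ge1$, independent of $n$ and $j$, such that $M\Delta_j^2<CM^j\ell_n(M^{j+1})$ with probability at least $1-\eta$. Hence
$$P\big(j\text{ is slow},\ Z_j\ge C\ell_n(M^{j+1})\big)\le2\eta.\tag{5.3}$$

*Step 2: a range of levels.* Let $h<h'\le h_0$ and
$$G=\{Z_h\ge(C/\eta)\ell_n(M^{h'})\}.$$
By (5.2) and (5.3), $P(G\cap\{j\text{ is slow}\})\le3\eta$ for $h\le j<h'$. So the probability that $G$ occurs and more than a fraction $\sqrt\eta$ of these levels are slow is at most $3\sqrt\eta$.

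If the fraction is at most $\sqrt\eta$, then the average of $\log_M(Z_{j+1}/Z_j)$ over these levels is at least $(1-\sqrt\eta)(1-\eta)-\sqrt\eta\ge\kappa$. Thus
$$P\Big(Z_h\ge(C/\eta)\ell_n(M^{h'}),\ Z_{h'}<M^{\kappa(h'-h)}Z_h\Big)\le3\sqrt\eta.\tag{5.4}$$
This is trivially true for $h=h'$ as well.

*Step 3: all levels.* Put $R=(C/\eta)(M\bar t)^{1/2}$. Since $\ell_n(M^{h_i})\le\ell_n(t_i)\le t_{i+1}^{1/2}$ and $\kappa\ge1/2$,
$$(C/\eta)\ell_n(M^{h_i})\le RM^{\kappa h_{i+1}}\qquad(0\le i\le J).$$
Apply (5.4) to $(h,h')=(h_{i+1},h_i)$ for $i=J,J-1,\dots,0$. As $M^{h_0}Z_{h_0}=T_N$, we obtain
$$P(Z_0\ge R)\le\varepsilon+P\big(T_N\ge M^{(1+\kappa)h_0}\big).$$

The von Bahr–Esseen inequality [2] gives $E|Y_1+\dots+Y_N|^p\le2NE|Y_1|^p=O(N)$. By (A.2), therefore, $T_N=O_P(N^{2/p})=O_P(n^{2(b+1)/p})$. On the other hand $M^{h_0}\ge n^b/M$. So (5.1) implies
$$\limsup_nP(Z_0\ge R)\le\varepsilon.$$

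Finally, average (A.1) over the blocks of level $0$ and use the stationarity of $(Y_k)$. This yields
$$\limsup_nP\Big(\sum_{k=1}^nY_k^2>R/\varepsilon\Big)\le2\varepsilon.$$
Thus the diagonal entries of $Q_n$ are tight, and so is $(Q_n)$. $\square$

*Proof of Proposition 4.4.* Put $\xi_k=\|K_nX_k\|$ and
$$v_k(t)=E\big(\xi_k^21_{\{\xi_k^2\le t\}}\mid\mathcal F_{k-1}\big).$$
For $t\ge1$ and $M=\lfloor t\rfloor$ we have
$$\sum_{k\le nM}\xi_k^2\le M\ell_n(t)\operatorname{tr}Q_{nM}.$$
Since $t\le2M$, inequality (A.3) gives $\sum_{k\le nM}v_k(t)=O_P(M\ell_n(t))$. This sum consists of $M$ identically distributed block sums. Hence, by (A.5),
$$\sum_{k=1}^nv_k(t)=O_P(\ell_n(t))\quad\text{uniformly in }n\text{ and }t\ge1.\tag{5.5}$$

Use Lemma 4.1 with $b>\max(4,2/(p-1))$, and let $R^2\ge\bar t$. For $0\le i<J$, the range $t_{i+1}<\xi_k^2\le t_i$ contributes to the sum in (4.2) at most
$$\frac{\sum_{k\le n}v_k(t_i)}{\max(R,t_{i+1}^{1/2})}\le\frac{\sum_{k\le n}v_k(t_i)}{R^{1/2}\ell_n(t_i)}=O_P(R^{-1/2}).$$
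The contribution of $\xi_k^2>t_0$ has expectation at most $n^{1-b(p-1)/2}E\xi_1^p$, which tends to $0$. These $J+1$ ranges cover $\{\xi_k>R\}$, so (4.2) follows.

Now write $K_nS_n$ as the sum of three terms: the compensated sum of the $K_nX_k1_{\{\xi_k\le R\}}$, the sum of the $K_nX_k1_{\{\xi_k>R\}}$, and minus the compensator of the latter. For fixed $R$, the first is tight by (5.5), (4.1) and (A.4). The second vanishes when $\operatorname{tr}Q_n\le R^2$. The third is controlled by (4.2). Hence $(K_nS_n)$ is tight. $\square$

*Proof of Proposition 4.5.* The function
$$f(Q)=\det(I_d+Q)^{-1/2}=E\exp(-N_d^TQN_d/2)$$
is bounded, continuous and strictly convex on the positive semi-definite matrices. Fix $M$, put $h=\lfloor n/M\rfloor$, and let
$$Q_{n,i}=MK_n\sum_{(i-1)h<k\le ih}X_kX_k^TK_n^T,\qquad1\le i\le M.$$
By (SV), $\sqrt M K_nK_h^{-1}\to I_d$. By stationarity, the $Q_{n,i}$ are therefore tight and $Ef(Q_{n,i})=\psi(h)+o(1)$. Since $K_n\to0$, we also have $Q_n=M^{-1}\sum_iQ_{n,i}+o_P(1)$. Hence
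$$\psi(h)-\psi(n)=E\Big[\frac1M\sum_if(Q_{n,i})-f\Big(\frac1M\sum_iQ_{n,i}\Big)\Big]+o(1),\tag{5.6}$$
and the expression in square brackets is nonnegative.

(a) By (5.6), every sequence along which $\psi$ tends to its upper limit is flat. If $\psi(n_r)\to\liminf\psi$, then (5.6) gives $\psi(in_r)\to\liminf\psi$ for every fixed $i$. Let $M_r\to\infty$ so slowly that this convergence is uniform in $i\le M_r!$. Then $(M_r!\,n_r)$ is the required flat sequence.

(b) Along a flat sequence, (5.6), strict convexity and tightness give
$$\max_{i\le M}\|Q_{n,i}-Q_n\|\to0\quad\text{in probability for every }M.\tag{5.7}$$
Thus $\max_{k\le n}\|K_nX_k\|^2\le M^{-1}\operatorname{tr}Q_n+o_P(1)$ for every $M$, and the maximum tends to $0$ in probability.

By (A.3) with $y=0$, it follows that $\sum_{k\le n}P(\|K_nX_k\|>\varepsilon\mid\mathcal F_{k-1})\to0$ in probability. Together with (4.2), this is the conditional $L_1$-Lindeberg condition for the array $(K_nX_k)$.

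Now let $M=M_n\to\infty$ so slowly that $h\to\infty$, $K_nK_h^{-1}\to0$, and (5.7) still holds. Then $K_nS_h\to0$ in probability by Proposition 4.4. The matrix $Q_{n,1}$ is $\mathcal F_h$-measurable. Apply Lemma A.3 to $\langle u,K_nX_k\rangle$, $h<k\le n$, with $v_n=u^TQ_{n,1}u$. It gives
$$E\big(e^{i\langle u,K_nS_n\rangle}\mid\mathcal F_h\big)-e^{-u^TQ_nu/2}\to0\quad\text{in }L_1.$$
This proves (2.1) when $W$ is measurable with respect to some $\mathcal F_j$. The general case follows by approximation in $L_1$. $\square$

## 6 Constructions

Both constructions superimpose perturbations on widely separated scales, as is customary in counterexamples for stationary sequences; see, for instance, [13]. They also use the familiar fact that a predictable drift can be balanced by a rare large jump. The additional device is a slowly changing random label which decides the scale at which these jumps appear. At any given scale, only a small fraction of the labels lets them be seen.

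A *label process* $(\gamma_k)$ is a stationary Markov chain on $\{1,\dots,m\}$ which, at each step, is redrawn uniformly with a small positive probability and otherwise stays put. By our choice of that probability, it is constant on a prescribed finite interval with probability as close to one as we wish.

A countable independent family of label processes and i.i.d. sequences is mixing in the sense of ergodic theory. Its product with an ergodic process is therefore ergodic. Throughout, $(U_k)$ is an i.i.d. sequence, uniform on $(0,1)$, and each newly introduced process is independent of all earlier ones.

*Proof of Theorem 2.3.* For a real sequence $z$ write $S_N(z)=\sum_{k=1}^Nz_k$ and $V_N(z)=(\sum_{k=1}^Nz_k^2)^{1/2}$. Since (FI) fails, $L(n)\to\infty$.

*Step 1: an i.i.d. sequence.* Slow variation gives
$$\sum_{n<j\le2n}\frac{L(j)-L(j-1)}{a_j^2}=o(1/n),$$
and hence the same estimate for the sum over all $j>n$. For large $j_0$ we can thus take an i.i.d. symmetric sequence $X^0$ with
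$$P(|X_1^0|=a_j)=\frac{L(j)-L(j-1)}{a_j^2}\qquad(j>j_0)$$
and the remaining mass at $0$.

Its second moment truncated at $a_n$ is $L(n)-L(j_0)$, and $nP(|X_1^0|>\varepsilon a_n)\to0$ for every $\varepsilon>0$. All its moments of order $p<2$ are finite. By the classical criteria [8], $S_n(X^0)/a_n\to N_1$ in distribution and $V_n(X^0)/a_n\to1$ in probability. The first convergence is stable, because any fixed initial segment can be omitted.

*Step 2: two perturbations.* Fix $\delta\in(0,1)$ and put $m=\lceil2/\delta\rceil$. Let
$$s_0=n,\qquad s_j=\ell_n(s_{j-1}),\qquad w_j=\sqrt{s_j}.$$
Since (FI) fails, we can choose $n$ such that both $n$ and $s_m$ are as large as we like. By (4.1), the $s_j$ are then nonincreasing and $s_j\le2s_{j-1}^{1/4}$.

Put $c=a_n/\delta$. Let the $e_k$ be i.i.d., equal to $\pm c$ with probability $1/(2n)$ each and to $0$ otherwise. Take a label process which is constant on $[1,n^2]$ with probability at least $1-\delta$. Writing $w=w_{\gamma_k}$, define
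$$X_k'=e_k-e_{k-1}+z_k',\qquad z_k'=e_{k-1}\,w\,1_{\{U_k\le1/w\}},$$
$$X_k''=c/n-z_k'',\qquad z_k''=c\,w\,1_{\{U_k\le1/(nw)\}}.$$
Both are bounded stationary martingale difference sequences, for the filtration generated by all labels and by $(e_j,U_j)_{j\le k}$.

Given the labels, each of $|z_k'|$ and $z_k''$ equals $cw$ with probability $1/(nw)$ and vanishes otherwise, and the $z_k'$ are orthogonal. As $w\le w_1=n^{o(1)}$, the $L_p$-norms of $X_1'$ and $X_1''$ tend to $0$ as $n\to\infty$, for every $p<2$.

Suppose that the label equals $j$ throughout $[1,N]$.

- If $N\le\delta nw_j$, then each of the sequences $z'$ and $z''$ vanishes on $[1,N]$ with probability at least $1-\delta$.
- If $N\ge ns_{j-1}$, then $L(N)\ge s_jL(n)$. The conditional second moments of $S_N(z')/a_N$ and $V_N(z'')/a_N$ are therefore at most $1/(\delta^2w_j)\le\delta^3$.

For $N\ge n^2$ the second bound holds whatever the labels are. Moreover, any $N$ lies in at most two of the intervals $(\delta nw_j,ns_{j-1})$, because $s_{j-1}\le2s_{j-2}^{1/4}\le\delta w_{j-2}$. Finally, $P(e_N\ne e_0)\le2/n\le\delta$, and $\sqrt N\,c/n\le\delta a_N$ for all $N$ when $n$ is large. Thus, for every $N$,
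$$P\big(|S_N(X')|>\delta a_N\big)\le4\delta,\qquad P\big(V_N(X'')>2\delta a_N\big)\le4\delta.\tag{6.1}$$
On the other hand, for large $n$ and $s_m$,
$$P\Big(\max_{k\le n}|X_k'|\ge a_n/\delta\Big)\ge\tfrac12,\qquad P\big(S_n(X'')=a_n/\delta\big)\ge1-\delta.\tag{6.2}$$

*Step 3: summation.* Take independent perturbations $X^r$, $r\ge1$, with $\delta=2^{-r}$ and $n=n_r$. Use type $X'$ throughout for (a), and type $X''$ for (b). Put $n_0=1$, and choose $n_r$ so large that
$$\|X_1^r\|_{L_{2-1/r}}\le2^{-r}/n_{r-1},\qquad\Big\|\sum_{1\le q<r}S_{n_r}(X^q)\Big\|_{L_2}\le a_{n_r}.\tag{6.3}$$
The second requirement can be met because $L(n)\to\infty$. Then $X=\sum_{r\ge0}X^r$ is a stationary ergodic martingale difference sequence in every $L_p$ with $p<2$.

For fixed $r\ge1$, both $S_N(X^r)$ and $V_N(X^r)$ are $O_P(\sqrt N)=o_P(a_N)$. The bounds (6.1) are summable in $r$, uniformly in $N$. Hence $S_N(X)-S_N(X^0)=o_P(a_N)$ in case (a), and $V_N(X)-V_N(X^0)=o_P(a_N)$ in case (b). This proves the two convergence assertions.

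In case (a), consider the first $k\le n_r$ with $|X_k^r|\ge2^ra_{n_r}$. This index is independent of the sequence $X-X^r$, whose terms are bounded in $L_1$ uniformly in $r$. So $Q_{n_r}\ge4^{r-1}$ with probability at least $\frac12-o(1)$. In case (b), (6.2) and (6.3) give $S_{n_r}/a_{n_r}=2^r+O_P(1)$. $\square$

*Proof of Theorem 2.4.* We may assume that $c_n\ge1$ is nondecreasing. As in Gordin's method [9], we split off martingale differences and coboundaries.

*Step 1: one round.* Let $(e_k)$ be a centered integrable stationary function of the processes introduced so far. Let $\eta\in(0,1/2]$ and $m,N_0\in\mathbb N$ be given. Truncate and recenter $e_k$ to obtain a centered $b_k$ with $\|b_k\|\le\beta<\infty$ and $E\|e_k-b_k\|\le\eta^2/N_0$. If $e_k$ is bounded, take $b_k=e_k$.

For $i=1,\dots,m$, define successively
$$\varepsilon_i=\eta/N_{i-1},\qquad b_k^i=b_k\,\varepsilon_i^{-1}1_{\{U_k\le\varepsilon_i\}},$$
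and choose nondecreasing integers $\lambda_i$ and integers $N_i\ge2N_{i-1}$ such that
$$E\Big\|\frac1{\lambda_i}\sum_{j=0}^{\lambda_i-1}b_{k-j}^i\Big\|\le\frac{\eta^2}{N_{i-1}},\qquad\frac{2\lambda_i\beta}{\varepsilon_i}\le\eta\,c_{N_i}.\tag{6.4}$$
The first choice is possible by the $L_1$ ergodic theorem. With a label process $(\gamma_k)$, put
$$D_k=b_k-b_k^{\gamma_k},\qquad g_k=\sum_{i=1}^m\sum_{j=0}^{\lambda_i-1}\Big(1-\frac{j+1}{\lambda_i}\Big)b_{k-j}^i1_{\{\gamma_{k-j}=i\}},$$
$$e_k'=e_k-b_k+\sum_{i=1}^m\frac1{\lambda_i}\sum_{j=0}^{\lambda_i-1}b_{k-j}^i1_{\{\gamma_{k-j}=i\}}.$$
Comparing coefficients gives
$$e_k=D_k+g_k-g_{k-1}+e_k'.\tag{6.5}$$
The variable $D_k$ has mean zero when only $U_k$ is integrated out, and $E\|D_k\|\le2E\|b_k\|$. The sequence $e'$ is centered.

Choose the label process so that it changes on $[-\lambda_m,N_m]$ with a probability $\pi\le\eta$ that satisfies $m\pi E\|b_k\|\le\eta^2/N_0$. Then (6.4) gives
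$$E\|e_k'\|\le3\eta^2/N_0\le1/N_0.\tag{6.6}$$
We claim that, for every $n$,
$$P\Big(\max_{k\le n}\|g_k-g_0\|>\eta c_n\Big)\le3\eta+\frac1m1_{\{N_0<n<N_m\}}.\tag{6.7}$$

For $n\ge N_m$ the event is empty, since $\|g_k\|\le\lambda_m\beta/\varepsilon_m$. Let $n<N_m$, and suppose that the label equals $i$ throughout $[-\lambda_m,N_m]$.

- If $n\ge N_i$, the event is again empty by (6.4).
- If $n\le N_{i-1}$, then $b_1^i=\dots=b_n^i=0$ with probability at least $1-\eta$. Also, with probability at least $1-\eta$, the norms of the moving averages in (6.4) for $1\le k\le n$ have sum at most $\eta$. Since $g_k-g_{k-1}$ is $b_k^i$ minus its moving average, the event has conditional probability at most $2\eta$.

At most one label satisfies $N_{i-1}<n<N_i$. This proves (6.7).

*Step 2: iteration.* Fix any sequence of positive integers $m_r\to\infty$. Start with $e^0=Y$ and $\nu_1=2$. In round $r$, apply Step 1 to $e^{r-1}$ with $\eta=2^{-r}$, $m=m_r$, $N_0=\nu_r$, and new uniforms $U_k^r$ and labels. Call the results $D^r$, $g^r$, $e^r$, and put $\nu_{r+1}=N_m$.

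Since $\nu_r\ge2^r$, (6.6) shows that
$$X_k=\sum_{r\ge1}D_k^r$$
converges absolutely in $L_1$. The pair $(X_k,Y_k)$ is stationary and ergodic.

Let $\mathcal F_k$ be generated by all of $Y$, all labels, and the $U_j^r$ with $j\le k$ and $r\ge1$. Each $D_k^r$ is $\mathcal F_k$-measurable, and integrating out $U_k^r$ gives $E(D_k^r\mid\mathcal F_{k-1})=0$. So $(X_k)$ is a martingale difference sequence.

By (6.5) and (6.6),
$$\sum_{j=1}^k(Y_j-X_j)=\sum_{r\ge1}(g_k^r-g_0^r).$$
For fixed $q$, the first $q$ terms on the right are bounded uniformly in $k$. Define $r(n)$ by $\nu_{r(n)}\le n<\nu_{r(n)+1}$. By (6.7), the sum of the remaining terms has norm at most $2^{-q}c_n$ for all $k\le n$, except with probability at most $3\cdot2^{-q}+1/m_{r(n)}$. Let $n\to\infty$ and then $q\to\infty$. $\square$

*Proof of Corollary 3.2.* Run the preceding construction with independent random signs $Y_k$ and $c_n=\sqrt n$. The two limit theorems carry over from $Y$ to $X$.

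The construction uses no future values of $Y$. So $X-Y$ is a stationary ergodic martingale difference sequence for the filtration generated by all labels and by $(Y_j,U_j^r)$, $j\le k$, $r\ge1$. It is not zero, because $E(X_1\mid Y)=0$. Its partial sums are $o_P(\sqrt n)$, so by the Billingsley–Ibragimov theorem it is not square integrable. Hence $EX_1^2=\infty$.

For the moment bound we make the choices explicit. Suppose that the input of a round satisfies
$$|e_k|\le N_0,\qquad\|S_T(e)\|_{L_2}\le N_0\sqrt T\quad\text{for all }T,\tag{6.8}$$
as it does in round one. Since $N_0\ge1/\eta\ge2$, we have $\varepsilon_i\ge N_{i-1}^{-2}$. The variables $b_k^i-e_k$ are orthogonal, so
$$\|S_T(b^i)\|_{L_2}\le2N_{i-1}^2\sqrt T.$$
Thus (6.4) holds with $\lambda_i=N_{i-1}^{12}$ and $N_i=N_{i-1}^{34}$. With these choices,
$$|b_k^{\gamma_k}|\le N_{m-1}^3,\qquad|g_k|\le N_{m-1}^{15},\qquad\|S_T(e-D)\|_{L_2}\le2N_{m-1}^2\sqrt T.$$
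By (6.5), the output $e'$ satisfies (6.8) with $N_m$ in place of $N_0$.

By induction, $\nu_{r+1}=\nu_r^{34^{m_r}}$ and $|D_k^r|\le\nu_{r+1}$. For $r\ge2$ we also have $E|D_k^r|\le2/\nu_{r-1}$, by (6.6). Since $\sum_{q<r}|D_1^q|\le2\nu_r$,
$$E\big(|X_1|1_{\{|X_1|>4\nu_r\}}\big)\le2\sum_{q\ge r}E|D_1^q|\le8/\nu_{r-1}.$$

Put $\alpha_r=\sup_{y\ge2^r}\log\varphi(4y)/\log y$, so that $\alpha_r\to0$. Choose $m_r$ nondecreasing and tending to infinity so slowly that $34^{2m_r}\alpha_r\le1/2$ for large $r$. Then $\varphi(4\nu_{r+1})\le\nu_{r-1}^{1/2}$ for large $r$. The range $4\nu_r<|X_1|\le4\nu_{r+1}$ therefore contributes at most $8\nu_{r-1}^{-1/2}$ to $E(|X_1|\varphi(|X_1|))$, and these bounds are summable. $\square$

## Appendix

We record the standard tools in the form in which they were used.

**Lemma A.1** (Skorokhod embedding). *Let $Y_1,\dots,Y_N$ be real integrable martingale differences. They can be realized as $Y_k=B_{T_k}-B_{T_{k-1}}$, where $B$ is a Brownian motion with respect to a suitable filtration, $0=T_0\le\dots\le T_N$ are finite stopping times, and $(B_{t\wedge T_N})$ is uniformly integrable. For $x,y>0$ and $k<l$,*
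$$P\Big(\sum_{k<j\le l}Y_j^2>x\Big)\le P(T_l-T_k\ge y)+y/x,\tag{A.1}$$
$$P(T_N>x)\le E|B_{T_N}|/y+y/\sqrt x.\tag{A.2}$$

*Proof.* For the embedding see [18]. For (A.1), stop $B$ at $T_k+y$; the squared increments after $T_k$ then have total expectation at most $y$. For (A.2), note that $T_N>x$ implies $\sup_{t\le T_N}|B_t|>y$ or $|B_x|\le y$, and use Doob's inequality. $\square$

**Lemma A.2.** *Let $x>0$ and $y\ge0$. For finitely many adapted variables $0\le z_k\le c$,*
$$P\Big(\sum E(z_k\mid\mathcal F_{k-1})>x\Big)\le P\Big(\sum z_k>y\Big)+\frac1xE\min\Big(\sum z_k,\ y+c\Big).\tag{A.3}$$
*For finitely many square integrable martingale differences $D_k$ in $\mathbb R^d$,*
$$P\Big(\Big\|\sum D_k\Big\|>x\Big)\le P\Big(\sum E(\|D_k\|^2\mid\mathcal F_{k-1})>y\Big)+y/x^2.\tag{A.4}$$
*For identically distributed $Z_1,\dots,Z_M\ge0$ and $\delta>0$,*
$$P(Z_1>x)\le\delta+P\Big(\sum Z_i>\delta Mx\Big).\tag{A.5}$$

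*Proof.* The first two are Lenglart's inequalities; see [15], Chapter I. They follow by stopping when $\sum z_k$ first exceeds $y$, respectively just before the sum of conditional variances does. For (A.5), $P(Z_1>x)$ is the expected fraction of indices with $Z_i>x$, and this fraction is at most $\delta$ when $\sum Z_i\le\delta Mx$. $\square$

**Lemma A.3.** *Let $(Y_{nk},\mathcal F_{nk})$ be a real martingale difference array with*
$$\sum_kE\big(|Y_{nk}|1_{\{|Y_{nk}|>\varepsilon\}}\mid\mathcal F_{n,k-1}\big)\to0\quad\text{in probability for every }\varepsilon>0.$$
*Suppose that $\sum_kY_{nk}^2-v_n\to0$ in probability, where the $v_n\ge0$ are $\mathcal F_{n0}$-measurable and tight. Then*
$$E\big(e^{i\sum_kY_{nk}}\mid\mathcal F_{n0}\big)-e^{-v_n/2}\to0\quad\text{in }L_1.$$

*Proof.* If $v_n=R$ is constant, the row sums converge in distribution to $N(0,R)$ by [12], Theorem 2.1. The hypotheses persist under $P(\cdot\mid G_n)$ whenever $G_n\in\mathcal F_{n0}$ and $P(G_n)$ stays away from zero, so the same limit holds under these measures. This gives the assertion for constant $v_n$.

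In general, fix $R$. Multiply row $n$ by $1_{\{v_n\le R\}}$, and append $n$ conditionally independent centered normal terms, each of variance $(R-v_n1_{\{v_n\le R\}})/n$. The new array satisfies the hypotheses with the constant $R$. On $\{v_n\le R\}$, the appended terms multiply the conditional characteristic function by $e^{-(R-v_n)/2}$. This proves the assertion on that event. Now let $R\to\infty$. $\square$
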